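# Which Class Does a Change Belong To? False-Ship Control in Overlapping Intervention Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An eval gate that is safe on average can be unsafe for one class of changes, and a change usually belongs to several classes. We ask how many past experiments are needed to keep the false-ship rate at most $\alpha$ in each of $K$ overlapping classes, including classes too rare to appear in the launch log. The log is i.i.d. from an arbitrary distribution and, in the main results, records the sign of each online effect. Giving each class its own threshold can require exponentially many experiments, and so can certifying every intersection of classes.

We construct a randomized gate that meets the bound in all classes with high probability. We compare its ship rate with that of the best gate, in a family of VC dimension $d$, that meets the stricter level $\alpha-\Delta$. If each change lies in at most $m$ classes, the shortfall after $n$ experiments is at most $\min\{1,\alpha m(K+d)/(\Delta^2n)\}$ up to logarithmic factors. This rate is minimax optimal up to those factors when $\alpha\le1/2$, $\Delta\le\alpha/8$, and the confidence is at least 95%. In the same range, we characterize the countable families of classes that allow a uniformly vanishing shortfall. With Gaussian outcome noise of known, bounded variance, the guarantee and the dependence on $m,K,d,n$ persist, provided the benchmark also counts very small positive effects as errors.

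## 1 Introduction

Offline evals can replace an A/B test when eval effects have predicted online effects for comparable changes. Schultzberg [1] formalizes this requirement as trial-level surrogacy [2] and derives a shipping gate for one prespecified intervention class. That work also shows that the choice of class matters. In one of its examples, a gate fitted to two pooled classes has twice its nominal false-ship rate in one of them. It therefore recommends a separate analysis for each class and leaves class discovery open.

A product team rarely has a single partition to use. One change to a support agent can be a model swap, a change to the refund flow, and a proposal from an automated optimizer. Each description defines a class in which the eval could fail, and some of these classes have almost no launch history. We study gates that control the false-ship rate in all of them at once.

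The obstacle is that caution in one class creates risk in another. Suppose 8 of 100 shipped refund-flow changes are harmful, and 30 of the harmless ones are model swaps. If the team stops shipping model swaps for lack of evidence, the refund-flow rate rises from 8% to 11.4%. At a 10% target that class now fails, and withdrawing it can cause the next failure.

**Contributions.** The paper makes three contributions. First, it shows that this cascade can make class-specific thresholds exponentially expensive to learn (Proposition 1). Second, it gives a procedure that repairs any proposed gate so that it is valid in every class (Theorem 2). The procedure needs no model of the eval-to-outcome relationship. Third, it determines the minimax cost of the guarantee up to logarithmic factors (Theorem 3) and identifies the families of classes for which that cost vanishes (Theorem 4). Corollary 5 covers noisy outcomes.

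**Relation to prior work.** Learn-then-test [3] certifies members of a fixed list of rules, and Pollanen [4] applies it to release gates. It can check many constraints, but it does not say how to alter a rule when one constraint cannot be certified. Kiyani et al. [5] control the overall errors of a cheap verifier online. Rava et al. [6] control false selection rates in disjoint groups.

For overlapping groups, multicalibration, subgroup fairness, and multi-group learning [7–11] either exclude small groups or allow errors that grow as a group shrinks. Applied to a gate, such bounds become vacuous in a class with few ships. Group-conditional conformal prediction [12] covers overlapping groups, but enlarging a prediction set helps every group, so the cascade above does not arise. To our knowledge, the cost of false-ship control without slack in overlapping classes has not been determined before.

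The proofs use several established ideas. The filter is a sleeping-experts algorithm [13], used for groups in [9, 11]. The review step uses the exponential mechanism [14] and adapts the analysis of private set cover [15]. Its generalization argument follows work on adaptive data analysis [16–18]. The two-gate combination in Theorem 3 is inspired by Audibert's star algorithm [19]. Lemma B.5 is related to the decision lists of [11, 20], and the negative part of Theorem 4 uses a no-collision argument of the kind found in [21].

## 2 Overlapping Classes and Eval-Only Decisions

### 2.1 What the guarantee must cover

Let $Z\in\mathcal Z$ contain everything known about an intervention before an A/B test, including its description and its observed eval deltas. The deltas may be noisy or come from a biased judge. Let $\tau_Y$ be the online effect, and call the intervention harmful if $H=\mathbf 1\{\tau_Y\le0\}$ equals one.

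A *gate* is a function $v:\mathcal Z\to[0,1]$. It ships with probability $v(Z)$ and otherwise sends the change to an A/B test. We identify sets with their indicators. For a weight $w\ge0$ and a level $a$, write

$$
Pw=\mathbb E[w(Z)],\qquad b_a(w)=\mathbb E[w(Z)(a-H)].
$$

Thus $Pv$ is the ship rate. We call $b_a(w)$ the *balance* of $w$ and use hats for empirical versions.

A class is a subset of $\mathcal Z$. A gate is *valid at level $a$* if

$$
b_a(v\mathbf 1_C)\ge0\quad\text{for every class }C. \tag{1}
$$

Equivalently, $\mathbb P(\tau_Y\le0\mid\text{ship},Z\in C)\le a$ in every class where the gate ships with positive probability.

Condition (1) makes no exception for rare classes. By linearity, it holds exactly when the overall false-ship rate is at most $a$ under every reweighting of $P$ by a nonnegative combination of class indicators. The guarantee therefore survives if a class that was rare in the log becomes the team's main activity.

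### 2.2 Learning from a launch log

**Assumption 1 (Corpus).** The pairs $(Z_i,H_i)$, $i=1,\dots,n$, and the new intervention are independent draws from an unknown distribution $P$.

**Assumption 2 (Candidate classes).** The classes $C_1,\dots,C_K$ are chosen independently of the corpus. Each $z$ lies in at most $m$ of them, where $1\le m\le K$.

The classes need not cover $\mathcal Z$ or be internally homogeneous. The list may contain competing definitions, bands of the eval delta, and classes discovered on separate data.

A *learner* maps the corpus to a gate, possibly at random. It is *$\delta$-safe* if, for every $P$, its gate is valid at level $\alpha$ with probability at least $1-\delta$. Throughout, $0<\Delta\le\alpha<1$, $0<\delta<1$, $n\ge4$, and

$$
L=\log(24K^2n/\delta).
$$

The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

### 2.3 Two natural rules need exponentially large corpora

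There are two direct ways to carry a one-class gate over to overlapping classes. A *class-threshold rule* learns a threshold for each class and ships a change when its eval delta clears the threshold of every class containing it. A *cell rule* treats each pattern of class memberships as a separate class and is required to be $\delta$-safe for the resulting partition.

**Proposition 1 (Class thresholds and cells).**

(i) *Let $1<\rho<(\alpha-\Delta)(1-\alpha)/\Delta$. There are $K$ classes with $m=2$ and a distribution under which shipping everything is valid at level $\alpha-\Delta$, yet every $\delta$-safe class-threshold rule has ship rate zero with probability at least $1-2\delta-n\rho^{1-K}$.*

(ii) *There are $K$ classes with overlap $m$ and a distribution with no harmful changes under which every cell rule has expected ship rate at most $\delta+n/\binom Km$.*

*Proof.* See Appendix B.1.

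Take $\alpha=0.1$, $\Delta=0.02$, $\delta=0.05$, and $\rho=3$. With twenty classes and ten million past experiments, every safe class-threshold rule in part (i) ships nothing at least 89% of the time. The bound applies however the thresholds are estimated.

## 3 Repairing a Gate

Start from a proposed gate $u$, such as the normal-model gate of [1] fitted to separate, pooled data. Measure its failure by the total excess harm

$$
\operatorname{Exc}_a(u)=\sum_{k=1}^K\max\{0,-b_a(u\mathbf 1_{C_k})\}.
$$

The repair uses two disjoint samples of size $N=\lfloor n/2\rfloor$ and the parameters

$$
\gamma=\frac\Delta5,\qquad a_j=\alpha-\Delta+j\gamma,\qquad
\varepsilon=\frac{\gamma}{4\alpha},\qquad\theta=\frac{\varepsilon}{28L}.
$$

**The filter.** The first sample produces a function $s:\mathcal Z\to[0,1]$ such that, with high probability,

$$
b_{a_3}(sw)\ge-\eta,\qquad b_{a_1}\big((1-s)w\big)\le\eta
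\qquad\text{for all }w\in\mathcal A. \tag{2}
$$

Here $\eta$ is small, and $\mathcal A$ is a finite family describing the ways classes can be withdrawn. Appendix B.2 gives the construction. The first inequality says that the part kept by the filter is nearly safe. The second says that the discarded part has little positive balance on which other classes could depend.

**The review.** Each class is *open*, *restricted*, or *closed*, and all classes start open. Let $F$ index the classes that are restricted or closed, let $D\subseteq F$ index the closed ones, and write $U_F=\bigcup_{k\in F}C_k$. The current gate is

$$
v=u-u(1-s)\mathbf 1_{U_F}-us\mathbf 1_{U_D}. \tag{3}
$$

A change in a closed class is always tested. Otherwise it ships with probability $us$ if it lies in a restricted class, and with probability $u$ if it does not.

On the second sample, compute

$$
T_k=\sum_{i=1}^Nv(Z_i)\mathbf 1_{C_k}(Z_i)(a_4-H_i).
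$$

Draw one action with probability proportional to its weight.

| Action | Weight |
|---|---|
| Restrict an open class $k$ | $\exp(-\theta T_k/m)$ |
| Close a restricted class $k$ | $\exp(-\theta T_k)$ |
| Stop and return $v$ | $\exp(-2L)$ |

Update the gate and the scores, and repeat on the same sample. The review stops within $2K+1$ steps.

**Theorem 2 (Repair).** *Under Assumptions 1 and 2, let $u$ be any gate chosen independently of the corpus. The procedure returns $v\le u$. With probability at least $1-\delta$, the gate $v$ is valid at level $\alpha$ and*

$$
Pu-Pv\le\frac{5\operatorname{Exc}_{\alpha-\Delta}(u)}{\Delta}
+c\,\frac{\alpha mKL^2}{\Delta^2n}, \tag{4}
$$

*where $c$ is a universal constant.*

*Proof.* See Appendix B.2.

The first term pays for actual failures of the proposed gate, and the second pays for limited evidence. Neither involves the probability of the smallest class. In the example of Proposition 1(i), the first term is zero for $u=1$, so a corpus of size nearly linear in $K$ suffices to ship almost everything.

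The restricted state stops the cascade, because it preserves the ships on which neighboring classes depend. The random choice of actions lets one sample support up to $2K$ adaptive revisions at only a logarithmic cost per class.

## 4 From Repair to an Optimal Learning Rate

A team must also choose the gate to repair. Let $\mathcal G$ be a countable family of ship regions with VC dimension at most $d$, where $d\ge1$. It might contain thresholds on one eval delta. It might instead contain decision trees of bounded size that discover intervention types and assign a threshold to each. Define

$$
\operatorname{OPT}(P)=\sup\{PS:S\in\mathcal G\cup\{\emptyset\}\text{ is valid at level }\alpha-\Delta\}.
$$

The *shortfall* of a learner is $\operatorname{OPT}(P)-\mathbb E[Pv]$. It is the additional fraction of changes that must be A/B tested.

**Theorem 3 (Minimax shortfall).** *Suppose Assumptions 1 and 2 hold.*

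(i) *For every list of classes and every $\mathcal G$, there is a $\delta$-safe learner whose shortfall under every $P$ is*

$$
\lesssim\min\Big\{1,\frac{\alpha m(K+d)L^2}{\Delta^2n}\Big\}.
$$

(ii) *Let $\alpha\le1/2$, $\Delta\le\alpha/8$, and $\delta\le1/20$. For every $m,K,d,n$, there are classes and a family $\mathcal G$ for which every $\delta$-safe learner has, under some $P$, shortfall*

$$
\gtrsim\min\Big\{1,\frac{\alpha m(K+d)}{\Delta^2n}\Big\}.
$$

*Proof.* See Appendices B.3 and B.4.

For fixed levels and a single eval threshold, the rate is $K/n$ for a partition and $K^2/n$ under unrestricted overlap, up to logarithms. The factor $m$ arises because one set of uncertifiable ships can be supporting the balances of $m$ classes. Part (ii) allows arbitrary randomized gates. It also shows that a margin in the benchmark is necessary, since the lower bound becomes constant as $\Delta\downarrow0$.

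Can a team avoid a finite list and protect every class that a discovery procedure might return? Define the *height* of a family $\mathcal C$ as the supremum of the lengths of sequences $C_1,C_2,\dots$ in $\mathcal C$ with

$$
C_j\not\subseteq C_1\cup\dots\cup C_{j-1}\quad\text{for every }j.
$$

**Theorem 4 (Families that can be protected).** *Suppose Assumption 1 holds, and require validity in every member of a fixed countable family $\mathcal C$. Let $\alpha,\Delta,\delta$ be as in Theorem 3(ii).*

(i) *If the height is finite, then for every $\mathcal G$ of finite VC dimension there are $\delta$-safe learners whose shortfall is at most $o(1)$ as $n\to\infty$, uniformly in $P$.*

(ii) *If the height is infinite, then for $\mathcal G=\{\mathcal Z\}$ and every $n$, each $\delta$-safe learner has worst-case shortfall at least $1-2\delta$.*

*Proof.* See Appendix B.5.

Finite VC dimension of the classes is not enough. The classes obtained by cutting one real-valued descriptor at every rational threshold have VC dimension one and infinite height. Restricting the cuts to a finite grid brings them under Theorem 3.

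## 5 Noisy Launch Logs

An A/B test reports an estimate $\hat\tau_Y$ and does not reveal the sign of $\tau_Y$. The results extend to this setting without a model for the true effects.

**Assumption 3 (Outcome noise).** The interventions are i.i.d., and the log records $(Z_i,\hat\tau_{Y,i},\sigma_i)$. Given $(Z_i,\tau_{Y,i},\sigma_i)$, the estimate is $N(\tau_{Y,i},\sigma_i^2)$, and $\sigma_i\le\sigma$ for a known $\sigma$.

Noise makes a zero effect hard to distinguish from a very small positive one. For a tolerance $\kappa>0$, define $\operatorname{OPT}_\kappa$ like $\operatorname{OPT}$, with $\mathbf 1\{\tau_Y\le\kappa\}$ in place of $H$. The learner's guarantee still concerns $\tau_Y\le0$.

**Corollary 5 (Noisy outcomes).** *Under Assumptions 2 and 3, there are a finite constant $B=B(\sigma,\kappa,\Delta)$ and a $\delta$-safe learner with*

$$
\operatorname{OPT}_\kappa(P)-\mathbb E[Pv]\lesssim\frac{B^2m(K+d)L^2}{\Delta^2n}
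$$

*for every $P$. The lower bound of Theorem 3(ii) continues to hold for this benchmark.*

*Proof.* See Appendix B.6.

If the density of $\tau_Y$ given $Z$ is at most $M$, the tolerance changes every false-ship rate by at most $M\kappa$ and can be absorbed into the margin. The normal working model of [1] has this property. The constant $B$ can be very large when $\sigma$ is much larger than $\kappa$.

## 6 Discussion and Conclusion

A team does not have to settle on one definition of comparable interventions before shipping on evals. It can list the plausible definitions, fit a gate to pooled data, and repair that gate on held-out launches until it is valid under all of them. In the worst case, and up to logarithmic factors, overlap multiplies the required corpus size by the number of classes to which one change can belong.

The guarantee concerns the false-ship rate within each class and is not pointwise in $Z$. It covers changes in the class mix, but detecting drift in the eval-to-outcome relationship still requires audits. The constants have not been optimized, and we make no claim about performance on logs of a few hundred experiments.

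Two questions remain open. The bounds in Theorem 3 differ by logarithmic factors. The filter also takes time exponential in $K\log K$. Appendix A gives a polynomial-time repair with a larger shortfall, and we do not know whether polynomial time permits the optimal rate.

## Appendix A. Additional Formal Results

Given the values $u(Z_i)$ and the class memberships of the corpus, a slower statistical rate is attainable efficiently.

**Proposition A.1 (Polynomial-time repair).** *In the setting of Theorem 2, there is a deterministic procedure, with running time polynomial in $n$ and $K$, that returns $v\le u$ such that, with probability at least $1-\delta$, the gate is valid at level $\alpha$ and*

$$
Pu-Pv\lesssim\frac{\operatorname{Exc}_{\alpha-\Delta}(u)}{\Delta}+\frac{\alpha K^3L}{\Delta^2n}.
$$

*Proof.* See Appendix B.5.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

*Part (i).* Take harmless types $g_1,\dots,g_K$ and harmful types $f_2,\dots,f_K$, with the eval delta independent of type. Set $C_1=\{g_1\}$ and $C_k=\{g_{k-1},f_k,g_k\}$ for $k\ge2$. With $a=\alpha-\Delta$, choose probabilities satisfying

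$$
P(g_k)=\rho^{k-1}P(g_1),\qquad P(f_k)=\frac a{1-a}\big(P(g_{k-1})+P(g_k)\big).
$$

Shipping everything is valid at level $a$, and $P(g_1)\le\rho^{1-K}$. The condition on $\rho$ gives $P(f_k)/P(g_k)>\alpha/(1-\alpha)$.

Suppose a valid class-threshold gate never ships $g_{k-1}$. It ships $g_k$ with probability no greater than $f_k$, since $f_k$ faces only the threshold of $C_k$. Any positive probability of shipping $f_k$ would therefore violate validity in $C_k$. Hence it ships neither type. By induction, a valid gate that never ships $g_1$ ships nothing.

Let $P'$ differ only by making $g_1$ harmful. Under $P'$, a safe learner returns a gate that ships $g_1$ with positive probability on an event of probability at most $\delta$. The two corpus distributions agree on the event that $g_1$ is absent. Under $P$, the probability of returning such a gate is thus at most $\delta+n\rho^{1-K}$. Adding the probability $\delta$ of invalidity proves the claim.

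*Part (ii).* Let $Z$ be uniform on the $m$-element subsets of $\{1,\dots,K\}$, let $C_k=\{z:k\in z\}$, and let $H=0$. Each point is a cell. Comparing with the distribution that makes only $z$ harmful gives $\mathbb P(v(z)>0)\le\delta+n/\binom Km$. Average over $z$. $\square$

### B.2 Proof of Theorem 2

We use four lemmas. For $p\in[0,1]$ and $a\in[0,\alpha]$, the bound $(H-a)^2\le|H-a|\le H+a$ gives

$$
p^2(H-a)^2\le p(H-a)+2\alpha p. \tag{B.1}
$$

In the first two lemmas, $a\in[0,\alpha]$ and $0<\gamma\le\alpha$ are arbitrary, and the sample has size $N$.

**Lemma B.1 (A fixed weight).** *Fix $w:\mathcal Z\to[0,1]$ and $t>0$, and put $\eta=4\alpha t/(\gamma N)$. With probability at least $1-2e^{-t}$,*

$$
b_{a-\gamma}(w)\le\max\{\hat b_a(w),0\}+\eta,
\qquad
\hat b_a(w)\ge\eta\ \Longrightarrow\ b_{a+\gamma}(w)\ge0.
$$

*Proof.* Put $\lambda=\gamma/(4\alpha)$ and $x=\pm w(Z)(H-a)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, Markov's inequality applied to $\exp(-\lambda\sum_ix_i)$ gives

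$$
\mathbb Ex-\lambda\mathbb Ex^2\le N^{-1}\sum_ix_i+\eta
$$

with probability at least $1-e^{-t}$ for each sign. By (B.1),

$$
(1+\lambda)b_a(w)-\tfrac\gamma2Pw\le\hat b_a(w)+\eta,
\qquad
(1-\lambda)b_a(w)+\tfrac\gamma2Pw\ge\hat b_a(w)-\eta.
$$

Both claims follow from $b_{a\pm\gamma}(w)=b_a(w)\pm\gamma Pw$ and $\lambda\le1/4$. $\square$

**Lemma B.2 (The filter).** *Let $\mathcal A$ be a finite family of functions into $[0,1]$. One can compute $s:\mathcal Z\to[0,1]$ from the sample so that, with probability at least $1-\beta$, every $w\in\mathcal A$ satisfies*

$$
\max\big\{-b_{a+\gamma}(sw),\ b_{a-\gamma}((1-s)w)\big\}
\le\frac{16\alpha\log(4|\mathcal A|^2/\beta)}{\gamma N}.
$$

*Proof.* Put $\lambda=\gamma/(8\alpha)$. Give each $w$ two accounts $M_w^+$ and $M_w^-$, initially equal to one. Before observation $i$, define

$$
s_i(z)=\frac{\sum_wM_w^-w(z)}{\sum_w(M_w^++M_w^-)w(z)},
$$

with $0/0=0$. Then multiply each $M_w^\pm$ by $1+\lambda x_i^\pm$, where

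$$
x_i^\pm=\pm p_i^\pm(H_i-a),\qquad p_i^+=(s_iw)(Z_i),\qquad p_i^-=((1-s_i)w)(Z_i).
$$

The definition of $s_i$ makes the total change across accounts zero. All accounts stay positive, so none exceeds $2|\mathcal A|$. Return $s=N^{-1}\sum_is_i$.

Fix one account, and let $\mathbb E_i$ denote expectation given the first $i-1$ observations. The product

$$
\prod_i\frac{(1+\lambda x_i)^{-1}}{\mathbb E_i[(1+\lambda x_i)^{-1}]}
$$

has mean one. Except with probability $\beta/(2|\mathcal A|)$, Markov's inequality and the bound on the account give

$$
-\sum_i\log\mathbb E_i[(1+\lambda x_i)^{-1}]\le t,\qquad t=\log(4|\mathcal A|^2/\beta).
$$

Let $\bar x$ and $\bar p$ be the averages of $\mathbb E_ix_i$ and $\mathbb E_ip_i$. Use $-\log y\ge1-y$, the bound $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, and (B.1). These give

$$
(1\mp2\lambda)\bar x\le4\lambda\alpha\bar p+\frac t{\lambda N}.
$$

Since $1\mp2\lambda\ge1/2$, we obtain $\bar x-\gamma\bar p\le16\alpha t/(\gamma N)$. For the two accounts, the left side is $-b_{a+\gamma}(sw)$ and $b_{a-\gamma}((1-s)w)$, respectively. Take a union bound. $\square$

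For the next two lemmas, condition on the first sample. Write $\pi$ for the path of actions taken by the review.

**Lemma B.3 (Stability).** *If two review samples $\xi,\xi'$ differ in one observation, then every function $f$ from paths to $[0,1]$ satisfies*

$$
\mathbb E[f(\pi)\mid\xi]\le e^\varepsilon\,\mathbb E[f(\pi)\mid\xi']+e^{-L}.
$$

*Proof.* Let $z,z'$ be the features of the two differing observations. In a given state, assign the available action on class $k$ the charge

$$
q_k=\frac{v(z)\mathbf 1_{C_k}(z)+v(z')\mathbf 1_{C_k}(z')}{2}
\times\begin{cases}1/m,&k\text{ open},\\1,&k\text{ restricted}.\end{cases}
$$

Stopping has charge zero. Each charge lies in $[0,1]$, and changing the sample changes the corresponding log-weight by at most $2\theta q_k$.

The total charge along any path is at most two. Indeed, at most $m$ classes containing $z$ are ever restricted, and $v(z)=0$ after the first class containing $z$ is closed. The same holds for $z'$.

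Let $Q_t$ be the charge incurred at step $t$, and let $\bar Q_t$ be its conditional mean under $\xi$. Because $e^y\le1+2|y|$ for $|y|\le1$, the log-likelihood ratio of that step under $\xi$ against $\xi'$ is at most $2\theta Q_t+4\theta\bar Q_t$.

Since $e^{-q}\le1-q/2$ on $[0,1]$, the process $\exp\sum_t(\bar Q_t/2-Q_t)$ is a supermartingale. Hence $\sum_t\bar Q_t\le4+2L$ except with probability $e^{-L}$. On the remaining paths, the log-likelihood ratio is at most $\theta(20+8L)\le\varepsilon$. $\square$

**Lemma B.4 (Transfer to the population).** *For each path $\pi$, fix a function $\phi_\pi(Z,H)\in[0,1]$. Let $A$ be $N$ times its population mean and let $\hat A$ be its sum over the review sample. Each inequality*

$$
e^{-2\varepsilon}A\le\hat A+L/\varepsilon,
\qquad e^{-2\varepsilon}\hat A\le A+L/\varepsilon
$$

*fails with probability at most $2Ne^{-L}$.*

*Proof.* For the first inequality, put $W(\pi,\xi)=\varepsilon(e^{-2\varepsilon}A-\hat A)$ and $\psi(w)=\min\{1,e^{w-L}\}$. With the path fixed, replacing one observation changes $\psi(W)$ by a factor of at most $e^\varepsilon$.

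Form $\xi'$ by replacing $\xi_i$ with an independent copy $\xi_i'$, and let $\pi'$ be a path generated from $\xi'$. Lemma B.3 gives

$$
\begin{aligned}
\mathbb E[\psi(W)A/N]
&=\mathbb E[\psi(W(\pi,\xi))\phi_\pi(\xi_i')]\\
&\le e^\varepsilon\,\mathbb E[\psi(W(\pi',\xi))\phi_{\pi'}(\xi_i')]+e^{-L}\\
&\le e^{2\varepsilon}\,\mathbb E[\psi(W(\pi',\xi'))\phi_{\pi'}(\xi_i')]+e^{-L}\\
&=e^{2\varepsilon}\,\mathbb E[\psi(W)\phi_\pi(\xi_i)]+e^{-L}.
\end{aligned}
$$

Summing over $i$ yields $\mathbb E[W\psi(W)]\le\varepsilon Ne^{-L}$. The function $w\psi(w)$ is at least $-e^{-L}$ everywhere and at least $L\ge1$ when $w\ge L$. Thus $\mathbb P(W\ge L)\le2Ne^{-L}$.

For the second inequality, take $W=\varepsilon(e^{-2\varepsilon}\hat A-A)$ and run the same chain starting from $\mathbb E[\psi(W)\phi_\pi(\xi_i)]$. It ends at $e^{2\varepsilon}\mathbb E[\psi(W)A/N]+e^{-L}$, because $\xi_i$ is independent of $(\pi',\xi')$. The rest is unchanged. $\square$

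*The family $\mathcal A$.* Consider any possible path, with final sets $F,D$. For $k\in F$, let $F_k,D_k$ be the sets just before $k$ is restricted. Define

$$
w_0=\frac um\sum_{k\in F}\mathbf 1_{C_k},\qquad w_1=u\mathbf 1_{U_D},
$$

$$
w_2=\frac um\sum_{k\in F}\mathbf 1_{C_k\cap U_{F_k}},\qquad
w_3=\frac um\sum_{k\in F}\mathbf 1_{C_k\cap U_{D_k}}.
$$

These functions take values in $[0,1]$, and $w_3\le w_1$. Let $\mathcal A$ contain $w_2$ and $w_1-w_3$ for every path. There are at most $(K+1)^{2K}$ paths, and $\mathcal A$ does not depend on the data. The filter is that of Lemma B.2 with $a=a_2$ and $\beta=\delta/4$.

*The actions chosen.* Except with probability $(2K+1)(K+1)e^{-L}\le\delta/4$, every chosen action has weight at least $e^{-L}$ times the largest available weight. On this event,

$$
\begin{array}{ll}
T_k\le3mL/\theta&\text{when }k\text{ is restricted},\\
T_k\le3L/\theta&\text{when }k\text{ is closed},\\
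T_k\ge L/\theta&\text{at the stop, for every }k\notin D.
\end{array} \tag{B.2}
$$

*Validity.* For each $k$, apply the first inequality of Lemma B.4 to $v\mathbf 1_{C_k}H$ and the second to $v\mathbf 1_{C_k}$, where $v$ is the final gate. The total failure probability is at most $4KNe^{-L}\le\delta/4$. Since $\alpha e^{-4\varepsilon}\ge\alpha-\gamma=a_4$, these inequalities imply

$$
Nb_\alpha(v\mathbf 1_{C_k})\ge e^{2\varepsilon}(T_k-2L/\varepsilon).
$$

For $k\notin D$, the right side is nonnegative by (B.2). For $k\in D$, the gate is zero on $C_k$.

*Ship rate.* Let $v_k$ be the gate just before $k$ is restricted, and put $w_4=m^{-1}\sum_{k\in F}v_k\mathbf 1_{C_k}\in[0,1]$. Equation (3) gives

$$
w_0=w_4+(1-s)w_2+sw_3. \tag{B.3}
$$

The scores at the restriction steps sum to $mN\hat b_{a_4}(w_4)$. Just before a class is closed, the gate on it equals $us$ outside the previously closed classes and zero inside them. The scores at the closing steps therefore sum to $N\hat b_{a_4}(sw_1)$. By (B.2), both empirical balances are at most $3KL/(\theta N)$.

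Conditional on the first sample, apply Lemma B.1 to $w_4$ and $sw_1$ for every path, with total failure probability $\delta/4$. Together with Lemma B.2, this gives a deterministic $\eta\lesssim\alpha KL^2/(\gamma N)$ for which (2) holds and

$$
b_{a_3}(w_4)\le\eta,\qquad b_{a_3}(sw_1)\le\eta.
$$

It follows that $b_{a_3}(sw_3)=b_{a_3}(sw_1)-b_{a_3}(s(w_1-w_3))\le2\eta$. Balances increase with the level, so (B.3) and (2) yield $b_{a_1}(w_0)\le4\eta$. On the other hand,

$$
b_{a_1}(w_0)=\gamma Pw_0+b_{a_0}(w_0)\ge\gamma Pw_0-\operatorname{Exc}_{a_0}(u)/m.
$$

Finally, $u-v\le u\mathbf 1_{U_F}\le mw_0$. Hence $Pu-Pv\le(\operatorname{Exc}_{a_0}(u)+4m\eta)/\gamma$, which is (4). The four failure probabilities sum to at most $\delta$. $\square$

### B.3 Proof of Theorem 3(i)

We use the following consequence of the relative VC inequalities [22, Theorem 5.1]. If a countable family of sets has growth function $\Pi$ and $0<\zeta<1$, then a sample of size $N$ satisfies, with probability at least $1-\beta$,

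$$
|\hat PE-PE|\le\zeta PE+\eta\quad\text{for all members }E,
\qquad\eta\lesssim\frac{\log(8\Pi(2N)/\beta)}{\zeta N}. \tag{B.4}
$$

Use half of the corpus to choose a proposed gate. Add $\emptyset$ to $\mathcal G$, and put

$$
\zeta=\frac{\Delta}{16\alpha},\qquad a=\alpha-\Delta,\qquad a'=a+2\zeta\alpha,\qquad a''=a+4\zeta\alpha.
$$

For $F\subseteq\{1,\dots,K\}$, let $r_F=\sum_{k\in F}\mathbf 1_{C_k}$. Then

$$
r_F=\sum_{j=1}^m\mathbf 1\{r_F\ge j\},\qquad
\operatorname{Exc}_a(S)=\max_F\{-b_a(\mathbf 1_Sr_F)\}.
$$

Apply (B.4), with $\beta=\delta/2$, to the sets $S\cap\{r_F\ge j\}$, their intersections with $\{H=1\}$, and the differences $S\setminus S'$, for $S,S'\in\mathcal G$. Sauer's lemma allows $\eta\lesssim(K+d)L/(\zeta n)$.

We have $a'(1-\zeta)\ge a(1+\zeta)$ and $a''(1-\zeta)\ge a'(1+\zeta)$. Summing (B.4) over $j$ and maximizing over $F$ therefore gives

$$
\widehat{\operatorname{Exc}}_{a'}(S)\le(1+\zeta)\operatorname{Exc}_a(S)+2m\eta,
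\qquad
(1-\zeta)\operatorname{Exc}_{a''}(S)\le\widehat{\operatorname{Exc}}_{a'}(S)+2m\eta.
$$

Let $\mathcal G'=\{S\in\mathcal G:\widehat{\operatorname{Exc}}_{a'}(S)\le2m\eta\}$. It contains every member valid at level $a$, and all its members have $\operatorname{Exc}_{a''}(S)\le5m\eta$.

Choose $S_1\in\mathcal G'$ to maximize $\hat PS_1$, and then $S_2\in\mathcal G'$ to maximize $\hat P(S_2\setminus S_1)$. Propose

$$
u=\mathbf 1_{S_1}+4\zeta\mathbf 1_{S_2\setminus S_1}.
$$

For any $S\in\mathcal G'$, let $x=\hat P(S\setminus S_1)$. Both $\hat P(S_1\setminus S)$ and $\hat P(S_2\setminus S_1)$ are at least $x$. By (B.4) and $\zeta\le1/16$,

$$
Pu-PS\ge(1+4\zeta)\big((1-\zeta)x-\eta\big)-\big((1+2\zeta)x+2\eta\big)\ge-4\eta.
$$

Thus $Pu\ge\operatorname{OPT}(P)-4\eta$.

The function $\tilde u=\mathbf 1_{S_1}+4\zeta\mathbf 1_{S_2}$ satisfies $u\le\tilde u\le(1+4\zeta)u$, and $(1+4\zeta)a''\le\alpha-\Delta/2$. Hence $b_{\alpha-\Delta/2}(u\mathbf 1_C)\ge b_{a''}(\tilde u\mathbf 1_C)$ for each class. It follows that $\operatorname{Exc}_{\alpha-\Delta/2}(u)\le10m\eta$.

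Apply Theorem 2 to the other half of the corpus, with margin $\Delta/2$ and failure probability $\delta/2$. With probability at least $1-\delta$, the result is valid and $\operatorname{OPT}(P)-Pv$ obeys the stated bound. For the expectation, run the procedure with $\min\{\delta,1/n\}$ in place of $\delta$. This changes $L$ by at most a constant factor and adds at most $1/n$, which the bound absorbs. $\square$

### B.4 Proof of Theorem 3(ii)

We give two constructions with a common form. Each has a *core* containing $J$ good points of mass $\mu$ and harm probability $\alpha-2\Delta$. There are also $r$ *satellite* points, each of mass $J\mu/2$ and harm probability $\alpha+\Delta$. Each satellite together with the whole core forms a class. Remaining mass is placed on a harmless point outside all classes, and unused classes are empty. Set

$$
\mu=\min\Big\{\frac{c_0\alpha}{\Delta^2n},\frac1{2J(r+1)}\Big\}.
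$$

The reference gate ships the good points, the satellites, and the outside point. Its balance in each satellite class at level $\alpha-\Delta$ is $J\mu\Delta-2\Delta J\mu/2=0$. It is also valid in every class contained in the core.

All harm probabilities on the core will lie in $[\alpha-2\Delta,\alpha+4\Delta]$. Since the Bernoulli divergence is at most $(p-q)^2/(q(1-q))$, changing them at two core points gives a corpus KL divergence $\lesssim n\mu\Delta^2/\alpha$. By Pinsker's inequality, a small universal $c_0$ makes the total variation distance at most $0.01$.

Let $x$ be the learner's expected shipping probability averaged over the good points. Let $y$ be the same average over any bad core points, with $y=0$ if there are none.

*Many classes.* Take $r=\min\{m-1,\lfloor K/2\rfloor\}$, $J=K-r$, and $\mathcal G=\{\mathcal Z\}$. The core consists of the good points, and each is also a class by itself. Raising one point's harm probability to $\alpha+\Delta$ makes any shipping there invalid. Safety under that alternative gives $x\le\delta+0.01\le0.06$. Here $J(r+1)\ge mK/4$.

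*Many gates.* Take $r=m-1$ and $J=d$. The core is one class consisting of $J$ pairs of points of mass $\mu$. In each pair, an independent fair coin selects the good point, and the other has harm probability $\alpha+4\Delta$. Let $\mathcal G$ contain the $2^J$ possible reference gates. Expectations now also average over the coins.

Swapping the roles within a pair gives $x\le y+0.01$. The learner's balance on the core at level $\alpha$ is nonnegative with probability at least $1-\delta$, and is always at least $-4J\mu\Delta$. Therefore $2x-4y\ge-4\delta$. These inequalities give $y\le0.11$ and $x\le0.12$. Here $J(r+1)=md$.

*The satellites.* In either construction, validity in a satellite class requires

$$
v(\text{satellite})\le\frac4J\sum_{z\text{ good}}v(z).
$$

Its expected shipping probability is thus at most $4x+\delta\le0.53$. The shortfall is at least

$$
J\mu(1-x-y)+0.47\,rJ\mu/2\ge J(r+1)\mu/5.
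$$

In the second construction, some value of the coins attains this average. Taking the better construction proves the theorem. $\square$

### B.5 Proof of Theorem 4 and Proposition A.1

**Lemma B.5 (Withdrawal and readmission).** *Let the classes have height at most $h\ge1$, let $\nu$ be a finite signed measure, and let $\eta>0$. Call a class light if $\nu(C)<3h\eta$, and let $U$ be the union of the light classes. Then $U$ is a union of at most $h$ light classes. There is a set $R\subseteq U$ such that every class satisfies*

$$
C\subseteq R\quad\text{or}\quad\nu(C\setminus R)\ge\eta.
$$

*Moreover, $R$ is obtained from $U$ by at most $h$ additions or deletions of classes.*

*Proof.* Repeatedly choosing a light class not covered by the earlier choices exhausts $U$ within $h$ steps.

Start with $R=U$. While some class has $\nu(C\cap R)>2h\eta$, perform the following pass. Delete $C$ from $R$. Then repeatedly add to $R$ a light class $C'$ with $\nu(C'\setminus R)<\eta$ that is not covered by the classes already added in this pass, until none remains.

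Each pass has at most $h$ additions, so it decreases $\nu(R)$ by more than $h\eta$. The process therefore terminates. Light classes satisfy the conclusion initially and after every pass. At termination, every other class has $\nu(C\setminus R)\ge3h\eta-2h\eta\ge\eta$.

An operation is redundant if its class is covered by the classes of later operations. Read backward, the remaining operations form a sequence as in the definition of height. There are at most $h$ of them. $\square$

*Proof of Theorem 4(i).* The classes have VC dimension at most their height $h$, since a shattered set supplies classes that select its points one at a time. Boolean combinations of one member of $\mathcal G$ and at most $2h+1$ classes therefore form a family of finite VC dimension. By the VC uniform convergence theorem, there is $\eta=\eta_n\to0$, independent of $P$, such that all their empirical masses and balances at levels in $[0,1]$ are accurate to within $\eta$ with probability at least $1-\min\{\delta,1/n\}$.

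Choose $S\in\mathcal G\cup\{\emptyset\}$ of largest empirical mass subject to $\hat b_{\alpha-\Delta}(S\cap C)\ge-\eta$ for every class. Then $PS\ge\operatorname{OPT}(P)-2\eta$. Apply Lemma B.5 to $\nu(E)=\hat b_\alpha(S\cap E)$ and return $S\setminus R$, which is valid on the same event.

Each light class satisfies $\Delta\hat P(S\cap C)\le3h\eta+\eta$. Thus $P(S\cap R)\le4h^2\eta/\Delta+\eta\to0$. $\square$

*Proof of Theorem 4(ii).* For any $M$, choose classes $C_1,\dots,C_M$ and points $z_j\in C_j\setminus\bigcup_{i<j}C_i$. Let $P_0$ be uniform on these points, with harm probability $\alpha-\Delta$ everywhere. Then $\operatorname{OPT}(P_0)=1$.

Construct a random alternative by independently making each point bad with probability $(\alpha-\Delta)/(\alpha+\Delta)$. Bad points have harm probability $\alpha+\Delta$, and the others have harm probability zero. On corpora with no repeated point, the averaged alternative has the same distribution as $P_0$. Given such a corpus, each point is bad with probability at least

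$$
\frac{\alpha-\Delta}{\alpha+\Delta}\cdot\frac{1-\alpha-\Delta}{1-\alpha+\Delta}\ge\Big(\frac79\Big)^2>\frac12.
$$

If the gate ships anywhere on the support, take the least $j$ with $v(z_j)>0$. The only support point shipped in $C_j$ is $z_j$, so the gate is invalid with conditional probability at least $1/2$. Safety gives $\mathbb P_0(P_0v>0)\le2\delta+n^2/M$. Let $M\to\infty$. $\square$

*Proof of Proposition A.1.* Put $\gamma=\Delta/3$, and apply Lemma B.5 with $h=K$ and $\nu(E)=\hat b_{\alpha-\gamma}(u\mathbf 1_E)$. In each pass it suffices to add each class at most once, so no containment test is needed.

There are at most $2^K(2K+1)^K$ possible sets $R$. Choose $\eta\lesssim\alpha KL/(\gamma n)$, with $\eta\ge1/n$, so that Lemma B.1 holds with probability at least $1-\delta$ for all the weights $u\mathbf 1_{C_k}$ and $u\mathbf 1_{C_k\setminus R}$. The gate $v=u\mathbf 1_{R^c}$ is then valid at level $\alpha$.

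Each light class has $b_{\alpha-2\gamma}(u\mathbf 1_C)\le4K\eta$. Summing over light classes gives

$$
\gamma(Pu-Pv)\le\operatorname{Exc}_{\alpha-\Delta}(u)+4K^2\eta.
$$

The total variation of $\nu$ is at most one, so there are at most $n$ passes. Each takes polynomial time. $\square$

### B.6 Proof of Corollary 5

Add independent normal noise to each estimate to obtain $Y$ with conditional variance exactly $\sigma^2$. We construct a binary label from $Y$ using a deconvolution kernel [23].

Take an even probability density $k_0$ with a smooth, compactly supported Fourier transform. The normalized square of the Fourier transform of a smooth even bump function is an example. Rescale it to put mass at most $\Delta/4$ outside $[-\kappa/2,\kappa/2]$. Let $k_\sigma$ have Fourier transform $\hat k_0(t)e^{\sigma^2t^2/2}$. This is a real Schwartz function, and its convolution with $N(0,\sigma^2)$ is $k_0$. The function

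$$
g(y)=\frac\Delta4+\int_{y-\kappa/2}^\infty k_\sigma(x)\,dx
$$

is bounded, and $\mathbb E[g(Y)\mid Z,\tau_Y]=\Delta/4+\int_{\tau_Y-\kappa/2}^\infty k_0(x)\,dx$. Consequently,

$$
\mathbf 1\{\tau_Y\le0\}\le\mathbb E[g(Y)\mid Z,\tau_Y]\le\mathbf 1\{\tau_Y\le\kappa\}+\Delta/2.
$$

Set $B=\max\{1,\|g\|_\infty\}$ and draw $\tilde H\sim\operatorname{Bernoulli}((B+g(Y))/(2B))$. Apply Theorem 3(i) to $\tilde H$ with

$$
\tilde\alpha=\frac{B+\alpha}{2B},\qquad\tilde\Delta=\frac\Delta{4B}.
$$

By the left inequality, validity for $\tilde H$ at level $\tilde\alpha$ implies validity for $H$ at level $\alpha$. By the right inequality, every gate in the definition of $\operatorname{OPT}_\kappa$ is valid for $\tilde H$ at level $\tilde\alpha-\tilde\Delta$. This proves the upper bound.

For the lower bound, set $\tau_Y=2\kappa(1-H)$ in Appendix B.4. Then $\operatorname{OPT}_\kappa=\operatorname{OPT}$, and a learner that observes $H$ can simulate the noisy log. $\square$
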